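\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{thmone}{Theorem 1}
\newtheorem*{propone}{Proposition 1}
\newtheorem*{thmtwo}{Theorem 2}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\nabla}
\newcommand{\del}{\partial}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\dparam}{d_{\mathrm{param}}}
\newcommand{\htheta}{\widehat{\theta}}

\title{Freezing the Minimizer: A Short Proof of the\\
Sensitivity Bound Behind ModelPred}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{zeng}, which bounds the
derivative of a strongly convex empirical risk minimizer with respect to its
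training data. The proof applies the definition of strong convexity twice and
takes a difference quotient. It needs no Hessian, implicit function theorem, or
mean value inequality. It also removes the dependence on the number of model
parameters, leaving the optimal constant. The central inequality is classical,
and our contribution is to strip away the steps around it. We further show that
the companion theorem of that paper, on gradient descent, is false as stated,
and we prove a corrected version.
\end{abstract}

\section{Introduction}

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\emph{How fast can a trained model move when its training data move?
How little analysis does it take to find out?}
\end{minipage}}
\end{center}

The first question arises in ModelPred \citep{zeng}, where a neural network is
trained to map a dataset to the parameters learned from it. Size estimates for
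approximating ReLU networks improve as the gradient of the target map shrinks
\citep{yarotsky}. The main theorem of \citet[Theorem~1]{zeng} bounds this
gradient. Take $n$ points with $d$ features and one label each, an
$\alpha$-strongly convex loss with mixed derivatives at most $B_1$, and a
penalty weight $\lambda$. The theorem says that each of the $\dparam$ trained
parameters satisfies
\begin{equation}\label{eq:source}
\norm{\frac{\del\htheta_k}{\del D}}
\le B_1\frac{\sqrt{\dparam(d+1)}}{\sqrt n\,(\alpha+\lambda)} .
\end{equation}
The original proof invokes the implicit function theorem and then estimates an
inverse Hessian through its rows and eigenvalues. The simplest earlier route
that we know uses the sensitivity lemma of \citet{chaudhuri}. It bounds the
displacement of the minimizer by a supremum over all parameter vectors, which
must then be estimated by the mean value inequality.

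This note makes three contributions.

\textbf{\#1: A shorter proof.}
We keep the parameter vector frozen at the original minimizer while one entry of
the data moves. The displacement is then controlled by the very difference
quotient whose limit the hypothesis bounds. The saving over the original proof
is all of its second-order and matrix analysis. The saving over the route
through \citet{chaudhuri} is modest: the supremum and the mean value step
disappear, while the central inequality stays the same. Our proof is thus a
pruned form of a classical argument, and we claim no new method.

\textbf{\#2: The optimal constant.}
The proof gives \eqref{eq:source} without the factor $\sqrt{\dparam}$, and for
the whole Jacobian at once. A quadratic loss attains the resulting bound.

\textbf{\#3: A correction for gradient descent.}
Theorem~2 of \citet{zeng} fails after two iterations on a quadratic loss. The
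same freezing step proves a valid replacement.

\section{Approach}

\subsection{Preliminaries}

A data point is a vector $z=(x,y)\in[0,1]^{d+1}$. We regard a dataset
$D=(z_1,\dots,z_n)$ as a vector with $n(d+1)$ entries $D_j$. For
$\theta\in\R^{\dparam}$ and $\lambda\ge0$, the training objective is
\[
L(\theta;D)=\frac1n\sum_{i=1}^n\ell(\theta;z_i)+\frac\lambda2\norm{\theta}^2 .
\]
Unmarked norms are Euclidean, and $\norm{\cdot}_F$ is the Frobenius norm. We
write $\g$ for the gradient in $\theta$ and $\del_r$ for the partial derivative
in the $r$th coordinate of $z$. Perturbations of the data stay in the cube, so
derivatives on its boundary are one-sided. The mixed derivative hypothesis is
\begin{equation}\label{eq:B}
\norm{\del_r\g\ell(\theta;z)}\le B_1\qquad(r=1,\dots,d+1).\tag{B}
\end{equation}
The statement in \citet{zeng} lists $d$ coordinates of $z$. Its conclusion also
differentiates in the labels, and its proof uses \eqref{eq:B} for all $d+1$
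coordinates, as we do.

\subsection{Freezing the Parameter}

Let $D'=D+he_j$, where $e_j$ is a coordinate vector. This replaces a single data
point $z$ by $z+he_r$, for some $r$. All other terms of the objective are
unchanged, so for every $\theta$,
\begin{equation}\label{eq:freeze}
\g L(\theta;D')-\g L(\theta;D)
=\frac1n\bigl(\g\ell(\theta;z+he_r)-\g\ell(\theta;z)\bigr).
\end{equation}
We use this identity at a $\theta$ that does not depend on $h$. The right side,
divided by $h$, then tends to $\del_r\g\ell(\theta;z)/n$ by definition.

\section{Characterization of the Sensitivity to Training Data}

We begin with a learning algorithm that returns the exact minimizer.

\begin{definition}[Strong convexity]\label{def:sc}
For $\alpha>0$, call a differentiable $f$ \emph{$\alpha$-strongly convex} when
\[
f(v)\ge f(u)+\g f(u)^T(v-u)+\frac\alpha2\norm{v-u}^2\qquad\text{for all }u,v.
\]
\end{definition}

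If every $\ell(\cdot;z)$ has this property, then $L(\cdot;D)$ has it with the
constant $\mu=\alpha+\lambda$. Being continuous, coercive and strictly convex,
$L(\cdot;D)$ has a unique minimizer $\htheta(D)$.

\begin{theorem}\label{thm:main}
Let $\ell(\cdot;z)$ be $\alpha$-strongly convex for every $z$. Fix $D$, and
assume \eqref{eq:B} at the $n$ pairs $(\htheta(D),z_i)$. Whenever the partial
derivatives of $\htheta$ exist at $D$, every $k$ satisfies
\begin{equation}\label{eq:main}
\norm{\frac{\del\htheta_k}{\del D}}\le\norm{\frac{\del\htheta}{\del D}}_F
\le\frac{B_1\sqrt{d+1}}{\sqrt n\,(\alpha+\lambda)} .
\end{equation}
\end{theorem}

Since $\dparam\ge1$, this implies \eqref{eq:source}. Inequality
\eqref{eq:source} also presupposes that the derivative exists, which its stated
hypotheses do not guarantee (Section~\ref{sec:kink}). The original proof tacitly
takes $\ell$ to be twice continuously differentiable. The following supplement
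covers existence with and without that assumption. It is not used to prove
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:exist}
Let $\ell(\cdot;z)$ be $\alpha$-strongly convex for every $z$.
\textup{(a)} If $\g\ell$ is differentiable in $(\theta,z)$, then $\htheta$ is
differentiable everywhere.
\textup{(b)} If \eqref{eq:B} holds everywhere, then $\htheta$ is Lipschitz with
the constant on the right of \eqref{eq:main}, and is differentiable almost
everywhere.
\end{proposition}

We turn to gradient descent with step size $\eta>0$, given by $\theta^{(0)}=0$
and $\theta^{(t)}=\theta^{(t-1)}-\eta\g L(\theta^{(t-1)};D)$.

\begin{definition}[Smoothness]
For $\beta>0$, call a differentiable $f$ \emph{$\beta$-smooth} when $\g f$ is
$\beta$-Lipschitz.
\end{definition}

Put $K=B_1\sqrt{(d+1)/n}$. For $\beta$-smooth losses satisfying \eqref{eq:B},
\citet[Theorem~2]{zeng} claim that
\begin{equation}\label{eq:false}
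\norm{\frac{\del\theta^{(t)}_k}{\del D}}
\le K\,\frac{1-(1-\eta\lambda-\eta\dparam\beta)^t}{\lambda+\dparam\beta}.
\end{equation}
Section~\ref{sec:counter} refutes \eqref{eq:false}. The same hypotheses give the
following instead.

\begin{theorem}\label{thm:gd}
Let $\ell(\cdot;z)$ be $\beta$-smooth for every $z$, assume \eqref{eq:B}
everywhere, and put $\rho=|1-\eta\lambda|+\eta\beta$. Wherever the partial
derivatives of $\theta^{(t)}$ exist,
\begin{equation}\label{eq:gd}
\norm{\frac{\del\theta^{(t)}}{\del D}}_F\le\eta K\sum_{s=0}^{t-1}\rho^s .
\end{equation}
\end{theorem}

Neither \eqref{eq:main} nor \eqref{eq:gd} depends on the number of parameters.
All proofs are in Appendix~\ref{app:proofs}.

\section{Examples}

The first two examples use the quadratic losses
\[
\ell_a(\theta;z)=\frac a2\norm{\theta}^2-B_1\theta_1\,\mathbf 1^Tz ,
\qquad B_1>0,
\]
where $\mathbf 1$ is the all-ones vector. They satisfy \eqref{eq:B} with
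equality and are $\beta$-smooth for $|a|\le\beta$.

\subsection{Theorem~\ref{thm:main} is sharp}

The loss $\ell_\alpha$ is $\alpha$-strongly convex, and
$\htheta_1(D)=\frac{B_1}{n(\alpha+\lambda)}\sum_jD_j$. Hence both inequalities
in \eqref{eq:main} are equalities for $k=1$, whatever $n$, $d$ and $\dparam$ are.

\subsection{The earlier gradient descent bound fails}\label{sec:counter}

For $\ell_a$, the first coordinate obeys
$\theta_1^{(t)}=(1-\eta(\lambda+a))\theta_1^{(t-1)}+\frac{\eta B_1}{n}\sum_jD_j$,
so
\[
\norm{\frac{\del\theta_1^{(t)}}{\del D}}
=\eta K\left|\sum_{s=0}^{t-1}\bigl(1-\eta(\lambda+a)\bigr)^s\right| .
\]
At $t=2$ this equals $\eta K|2-\eta(\lambda+a)|$, while the right side of
\eqref{eq:false} equals $\eta K(2-\eta(\lambda+\dparam\beta))$. The claim
therefore fails, for every step size, whenever $a<\dparam\beta$. One may take
$a=-\beta$ in any dimension, or the strongly convex choice $a=\beta$ when
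$\dparam\ge2$. The original argument inserts an upper bound on the curvature
where a lower bound is needed. The choice $a=-\beta$ also gives equality in
\eqref{eq:gd} for all $t$ when $\eta\lambda\le1$.

\subsection{The derivative need not exist}\label{sec:kink}

Take $n=\dparam=1$, $\lambda=0$, and
$\ell(\theta;(x,y))=\frac12\theta^2+\frac12\max(\theta,0)^2-\theta(y-\frac12)$.
Strong convexity and \eqref{eq:B} hold with $\alpha=B_1=1$. The minimizer is
$y-\frac12$ for $y\le\frac12$ and $\frac12(y-\frac12)$ for $y\ge\frac12$, so it
has a corner at $y=\frac12$.

\section{Related Work}

\textbf{Implicit Differentiation.}
\citet{koh} differentiate the optimality condition to measure the influence of a
training input, and \citet{zeng} start from the same formula. In bilevel
optimization, \citet[Lemmas~2.1 and~2.2]{ghadimi} bound the inverse Hessian in
operator norm. Their estimate, applied here, already removes $\sqrt{\dparam}$
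for twice continuously differentiable losses. All of these arguments rely on a
Hessian and the implicit function theorem.

\textbf{Stability of Minimizers.}
The closest work is the sensitivity lemma of \citet[Lemma~1 of the arXiv
version]{chaudhuri}: if $G$ and $G+g$ are differentiable and $\mu$-strongly
convex, their minimizers are at most $\sup_\theta\norm{\g g(\theta)}/\mu$ apart.
Their proof derives our inequality \eqref{eq:key} from strong monotonicity of the
gradient before passing to the supremum. That inequality is standard; see
\citet[Lemma~3.5]{louart} for a recent statement. Evaluating a perturbation at a
fixed reference solution is also a familiar device for variational inequalities
\citep{dafermos,dontchev}. Related arguments based on objective values appear in
\citet[Proposition~4.32]{bonnans} and \citet{bousquet}. Table~\ref{tab} lists
what each route needs to reach \eqref{eq:source}.

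\begin{table}[ht]
\centering\small
\begin{tabular}{lp{0.62\textwidth}}
\toprule
Route & Additional ingredients\\
\midrule
\citet{zeng} & Implicit function theorem; inverse Hessian; row-by-row estimate;
trace and eigenvalue computation\\
\citet{ghadimi} & Implicit function theorem; inverse Hessian; operator norm
estimate\\
\citet{chaudhuri} & Supremum over $\theta$; mean value inequality in the data\\
This note & None\\
\bottomrule
\end{tabular}
\caption{Ingredients beyond strong convexity, the vanishing of the gradient at a
minimizer, Cauchy--Schwarz, and the definition of a derivative.}
\label{tab}
\end{table}

\textbf{Stability of Gradient Methods.}
\citet{hardt} track the distance between two runs of a gradient method through a
growth recursion. The proof of Theorem~\ref{thm:gd} is that recursion with
\eqref{eq:freeze} as the perturbation term.

\section{Conclusion}

The main bound of ModelPred follows, with its best constant, from strong
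convexity and one difference quotient. The same quotient repairs the bound for
gradient descent. Both results control only the slope of the map from data to
parameters, and generic approximation estimates for such maps remain exponential
in the input dimension $n(d+1)$. A better account of network size would have to
use more structure, such as invariance under reordering the data.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Theorem 1}

\begin{thmone}[Restated]
If every $\ell(\cdot;z)$ is $\alpha$-strongly convex and \eqref{eq:B} holds at
the pairs $(\htheta(D),z_i)$, then, whenever the derivatives exist at $D$,
\[
\norm{\frac{\del\htheta_k}{\del D}}\le\norm{\frac{\del\htheta}{\del D}}_F
\le\frac{B_1\sqrt{d+1}}{\sqrt n\,\mu},\qquad\mu=\alpha+\lambda .
\]
\end{thmone}

\begin{proof}
Let $D'=D+he_j$, $\theta=\htheta(D)$, $\theta'=\htheta(D')$ and
$\delta=\norm{\theta'-\theta}$. Apply Definition~\ref{def:sc} to $L(\cdot;D')$,
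first at $\theta'$, where the gradient vanishes, and then at $\theta$ with
Cauchy--Schwarz:
\[
\frac\mu2\delta^2\;\le\;L(\theta;D')-L(\theta';D')
\;\le\;\norm{\g L(\theta;D')}\delta-\frac\mu2\delta^2 .
\]
Comparing the two ends, and then using $\g L(\theta;D)=0$ in \eqref{eq:freeze},
we get
\begin{equation}\label{eq:key}
\mu\delta\;\le\;\norm{\g L(\theta;D')}
\;=\;\frac1n\norm{\g\ell(\theta;z+he_r)-\g\ell(\theta;z)} .
\end{equation}
Divide by $|h|$ and let $h\to0$. Since $\theta$ is fixed, this gives
$\lVert\del\htheta/\del D_j\rVert\le B_1/(n\mu)$. Summing the squares over the
$n(d+1)$ entries $j$ bounds the Frobenius norm as claimed, and with it the norm
of every row.
\end{proof}

\subsection{Proposition 1}

\begin{propone}[Restated]
Let every $\ell(\cdot;z)$ be $\alpha$-strongly convex.
\textup{(a)} If $\g\ell$ is differentiable in $(\theta,z)$, then $\htheta$ is
differentiable.
\textup{(b)} If \eqref{eq:B} holds everywhere, then $\htheta$ is
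$(K/\mu)$-Lipschitz and differentiable almost everywhere.
\end{propone}

\begin{proof}
The inequality in \eqref{eq:key} used only that $\theta'$ minimizes
$L(\cdot;D')$. Thus
\begin{equation}\label{eq:any}
\mu\,\lVert v-\htheta(D')\rVert\le\norm{\g L(v;D')}
\qquad\text{for every vector $v$ and every dataset $D'$.}
\end{equation}

(a) Let $\theta=\htheta(D)$, and let $H$ and $M$ be the derivatives of $\g L$ at
$(\theta,D)$ in the parameter and in the data. Taking $D'=D$ and $v=\theta+sw$
in \eqref{eq:any} and letting $s\to0$ gives $\norm{Hw}\ge\mu\norm{w}$ for all
$w$, so $H$ is invertible. Taking $D'=D+u$ and $v=\theta$ shows that
$\Delta=\htheta(D+u)-\theta$ is $O(\norm{u})$. Consequently
\[
0=\g L(\theta+\Delta;D+u)=H\Delta+Mu+o(\norm{u}),
\]
that is, $\Delta=-H^{-1}Mu+o(\norm{u})$.

(b) By \eqref{eq:B} and the mean value inequality, the right side of
\eqref{eq:key} is at most $B_1|h|/n$. Changing one entry at a time, any two
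datasets satisfy
\[
\lVert\htheta(D')-\htheta(D)\rVert\le\frac{B_1}{n\mu}\sum_j|D'_j-D_j|
\le\frac K\mu\norm{D'-D}.
\]
The last assertion is Rademacher's theorem: a Lipschitz map from an open subset
of a Euclidean space to a Euclidean space is differentiable almost everywhere.
\end{proof}

\subsection{Theorem 2}

\begin{thmtwo}[Restated]
If every $\ell(\cdot;z)$ is $\beta$-smooth and \eqref{eq:B} holds everywhere,
then $\lVert\del\theta^{(t)}/\del D\rVert_F\le\eta K\sum_{s=0}^{t-1}\rho^s$
wherever the derivatives exist, where $\rho=|1-\eta\lambda|+\eta\beta$.
\end{thmtwo}

\begin{proof}
Let $D'=D+he_j$ and $\delta_t=\lVert\theta^{(t)}(D')-\theta^{(t)}(D)\rVert$. The
update
\[
v\mapsto v-\eta\g L(v;D')=(1-\eta\lambda)v-\frac\eta n\sum_i\g\ell(v;z_i')
\]
is $\rho$-Lipschitz. At the frozen point $\theta=\theta^{(t-1)}(D)$, it differs
from the update for $D$ by $-\eta$ times \eqref{eq:freeze}. Hence
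\[
\delta_t\le\rho\,\delta_{t-1}
+\frac\eta n\norm{\g\ell(\theta;z+he_r)-\g\ell(\theta;z)} .
\]
The numbers $c_t=\limsup_{h\to0}\delta_t/|h|$ therefore satisfy $c_0=0$ and
$c_t\le\rho c_{t-1}+\eta B_1/n$, so $c_t\le(\eta B_1/n)\sum_{s=0}^{t-1}\rho^s$.
Summing the squares over the $n(d+1)$ entries $j$ completes the proof.
\end{proof}

\end{document}
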